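\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\capa}{cap}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ChebUCB}{\textsc{Cheb-UCB}}
\newcommand{\FE}{\textsc{FilteredEstimate}}

\title{Quantum Multi-Armed Bandits with a Known Set of Means:\\
Minimax Regret and Logarithmic Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

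\begin{abstract}
We study quantum multi-armed bandits whose mean rewards are known to lie in a given set $S\subseteq[0,1]$.
For $S=[0,1]$, the minimax regret with $K$ arms and horizon $T$ is $\Theta(K\log(1+T/K))$.
The known lower bounds use a whole interval of possible means, because quantum queries can exclude any single value without error.
We ask how the regret depends on $S$, and we determine it for every $S$, $K$ and $T$ up to universal constants.
The answer is an explicit expression in the Chebyshev numbers of rescaled pieces of $S$.
For fixed $K$, the regret is bounded for $S=\{2^{-j}\}$.
It has order $\sqrt{\log T}$ for $\{1-2^{-j}\}$, order $\log T/\log\log T$ for $\{1-1/j\}$, and order $\log T$ for the Cantor set.
Every increasing concave function of $\log T$ occurs as a rate.
We also show that a single policy can have regret $o(\log T)$ on every instance if and only if $S$ is covered by countably many compact sets of logarithmic capacity zero.
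The lower bounds extract a monic polynomial from the complex zeros of a test's acceptance probability.
The matching algorithm turns Chebyshev polynomials into quantum filters that reject underestimates of a mean.
\end{abstract}

\section{Introduction}

A stochastic multi-armed bandit has $K$ arms with unknown mean rewards in $[0,1]$.
The learner plays one arm in each of $T$ rounds, and its regret is the total amount by which the means of the played arms fall short of the largest mean.
With classical samples, knowing which values the means can take does not remove the logarithmic growth of the regret.
Three possible Bernoulli means in $(0,1)$ already suffice for the change-of-measure argument of \citet{lai}, which forces regret $\Omega(\log T)$.

In the quantum multi-armed bandit (QMAB) model of \citet{wan}, a round consists of one query to a unitary that prepares the reward distribution of the chosen arm, or to its inverse.
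\citet{liu} proved that the minimax regret in this model is $\Theta(K\log(1+T/K))$, and \citet{hu} obtained a logarithmic lower bound concurrently.
As \citet{liu} emphasize, this logarithm has a different origin from the classical one.
Two fixed oracles can be distinguished with certainty, so their hard instances let the mean of an arm range over an interval.

Most sets are neither points nor intervals.
Suppose the learner is told that all means lie in a set $S$.
For example, a binary reward computed from $B$ fair random bits has a mean that is a multiple of $2^{-B}$, and a reward that is lost only when an unknown number of fair coins all land tails has a mean of the form $1-2^{-j}$.
\emph{Which sets force logarithmic regret, and what is the regret for the others?}
The existing lower bound arguments do not apply to sets of Lebesgue measure zero, and the existing algorithms make no use of $S$.

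We answer this question for every set $S$.
The results are stated below, followed by an outline of the proofs.

\subsection{Our Results}

For a nonempty set $E\subseteq[0,1]$, its $k$-th \emph{Chebyshev number} is
\[
 \chi_k(E):=\min_{x_1,\dots,x_k\in[0,1]}\ \sup_{x\in E}\ \prod_{j=1}^k|x-x_j|,
 \qquad \chi_0(E):=1 .
\]
For $0\le a<b\le1$, define a \emph{window}, the rescaled part of $S$ in that window, and a \emph{weight}:
\[
 I_{a,b}:=[b,2b-a]\cap[0,1],\qquad
 S_{a,b}:=\Big\{\frac{s-b}{b-a}:s\in S\cap I_{a,b}\Big\},\qquad
 w(a,b):=\sqrt{b(1-a)} .
\]
The regret is governed by the function
\begin{equation}\label{eq:Phi}
 \Phi_S(\tau):=\sup_{\substack{a,b\in S\\ a<b}}\ \min_{k\ge0}\
 \Big\{k\,w(a,b)+\tau\,(b-a)\,\chi_k(S_{a,b})\Big\}.
\end{equation}
Here $b$ plays the role of the best mean seen so far, and $a$ is the apparent mean of another arm.
The first term is the regret paid to exclude $k$ possible values above $b$ for that arm.
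The second term is the risk from the values that remain.

\begin{theorem}[Minimax regret; informal version of Theorems~\ref{thm:lb} and~\ref{thm:ub}]\label{thm:main}
For every closed set $S\subseteq[0,1]$ with at least two points, every $K\ge2$ and every $T\ge1$, the minimax expected regret of QMAB with means in $S$ is $\Theta\big(K\,\Phi_S(T/K)\big)$.
The implied constants do not depend on $S$, $K$ or $T$.
\end{theorem}

A general set has the same minimax regret as its closure, up to universal constants (Remark~\ref{rem:closure}).
The lower bound uses only Bernoulli rewards, whereas the upper bound allows arbitrary reward distributions on $[0,1]$ and arbitrary oracles for them.

\begin{table}[t]
\centering
\caption{Minimax regret divided by $K$, up to constant factors, with $\tau=T/K$.}
\label{tab:rates}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Set of possible means & Regret per arm & Source\\
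\midrule
$[0,1]$ & $\log(1+\tau)$ & \citet{liu}\\
$[0,\beta]$ & $\sqrt\beta\,\log(1+\sqrt\beta\,\tau)$ & Proposition~\ref{prop:table}\\
$\{0,1/m,2/m,\dots,1\}$ & $\min\{m,\log(1+\tau)\}$ & Proposition~\ref{prop:table}\\
\midrule
Closed, of positive capacity (e.g., the Cantor set) & $\log\tau$ & Theorem~\ref{thm:range}\\
$\{1-1/j:j\ge1\}$ & $\log\tau/\log\log\tau$ & Proposition~\ref{prop:table}\\
$\{1/j:j\ge1\}$ & $\sqrt{\log\tau}$ & Proposition~\ref{prop:table}\\
$\{1-2^{-j}:j\ge0\}$ & $\sqrt{\log\tau}$ & Proposition~\ref{prop:table}\\
$\{2^{-j}:j\ge0\}$ & $1$ & Proposition~\ref{prop:table}\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize The first three rows hold for all $\tau$, uniformly in $\beta$ and $m$. The other rows hold for large $\tau$.}
\end{table}

Table~\ref{tab:rates} evaluates the formula for several sets.
Its last two rows are mirror images of each other, so the regret depends on the direction in which $S$ accumulates.
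The next result describes the range of possible behaviour.

\begin{theorem}[Possible rates; informal version of Theorem~\ref{thm:range}]
For a closed set $S$, the minimax regret is bounded in $T$ if and only if $w(a,b)\,|S\cap I_{a,b}|$ is bounded over pairs $a<b$ in $S$.
It has order $K\log(T/K)$ whenever $S$ has positive logarithmic capacity.
For every increasing, unbounded, concave function $f$, some set has minimax regret of order $Kf(\log(T/K))$.
\end{theorem}

Our last result concerns a fixed instance as $T\to\infty$.
It identifies exactly the sets for which a lower bound of Lai--Robbins type holds.

\begin{theorem}[Capacity dichotomy; informal version of Theorem~\ref{thm:dichotomy}]
Let $S\subseteq[0,1]$ be arbitrary.
Some policy has regret $o(\log T)$ on every instance with means in $S$ if and only if $S$ is contained in a countable union of compact sets of logarithmic capacity zero.
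If $S$ is countable, the regret on every instance can be made to grow arbitrarily slowly.
\end{theorem}

\subsection{Technical Overview}

\paragraph{Lower bounds.}
Give one arm mean $b$ and all other arms mean $a$, and write $\Delta=b-a$ and $w=w(a,b)$.
A policy with small regret is likely to select some suboptimal arm at most $q$ times, for a small $q$.
When the mean of that arm is changed to $\sin^2\theta$, the probability of this event is a trigonometric polynomial $G(\theta)$ of degree at most $2q$.
It must be small wherever the arm has become optimal by a noticeable margin.
Up to this point we follow \citet{liu} and \citet{hu}, who next apply a growth inequality for polynomials that are small on an interval.

We factor $G$ instead.
Because $G$ is bounded on the real line and is not small at the baseline, it has only $O(1+q\Delta/w)$ complex zeros near the window.
After these are divided out, Harnack's inequality bounds the quotient from below.
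Hence, at every point of the rescaled window, $G$ dominates a monic polynomial of degree $k=O(1+q\Delta/w)$.
This pointwise statement can be restricted to any set.
It shows that regret $q\Delta\approx kw$ buys an error probability no smaller than $\chi_k(S_{a,b})$.

\paragraph{Upper bounds.}
We show that the same exchange rate is achievable.
Any one value in the window can be excluded by a polynomial of degree $O(w/\Delta)$ that equals $1$ at $a$ and is bounded by $1$ on $[0,1]$.
We multiply such factors over the zeros of the Chebyshev polynomial of each window in a geometrically growing sequence.
Quantum singular value transformation turns the product into a test, which we call a filter.

The learner does not know $a$.
It proposes a value by amplitude estimation, runs the filter for that value, and repeats until a proposal is accepted.
This rejection step makes large underestimates very unlikely, and it increases the probability of any other outcome by at most a constant factor.
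The resulting estimator is then used in an upper confidence bound algorithm.
All costs and errors are summable over scales, which is necessary because the target regret may be bounded.

\subsection{Related Work}

\paragraph{Quantum bandits.}
The closest work is \citet{liu}.
We adopt their hard instances with one modified arm, their truncation of the number of queries, and their way of accounting for underestimates of the optimal arm.
The outer loop of our algorithm is the $\mathrm{QUCB}_1$ scheme of \citet{wan}.
\citet{hu} prove a lower bound that scales with the standard deviation of the rewards, also using an interval of alternatives.
Further lower bounds are known for linear bandits \citep{liulinear} and for heavy-tailed rewards \citep{wu}.
To our knowledge, the dependence of the regret on the set of possible means has not been studied.

\paragraph{Classical bandits with prior knowledge.}
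Bounded regret is classically possible when the optimal mean is known, and in some structured models where one arm carries information about the others \citep{bubeck,lattimore}.
The promise considered here constrains each arm separately.
Every infinite set in Table~\ref{tab:rates} has classical minimax regret $\Omega(\log T)$.

\paragraph{Small-error quantum algorithms and polynomials.}
Two distinct unitary channels can be discriminated perfectly \citep{acin,duan}, and \citet{rossi} use quantum signal processing to discriminate within finite families.
At the other extreme, \citet{mande} and \citet{liuwang} prove that error $\delta$ costs a factor $\log(1/\delta)$ when the alternatives have large measure.
The idea of excluding the most dangerous alternatives exactly, and treating the rest by generic amplification, appears in small-error search \citep{bcwz,dewolf}.
Our filters apply it to arbitrary sets and at all scales.
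They are related to the fast decreasing polynomials of \citet{ivanov}, and we implement them using \citet{gslw}.
Our lower bounds use the polynomial method \citep{beals,nayak}.
The combination of Jensen's formula and Harnack's inequality is the classical route to minimum modulus estimates for analytic functions \citep{levin}.

\section{Preliminaries}

\paragraph{Notation.}
We write $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$, and $|E|$ is the cardinality of $E$.
Logarithms without a base are natural.
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants unless stated otherwise.
When a pair $a<b$ is fixed, we abbreviate $\Delta=b-a$ and $w=w(a,b)$.

The \emph{angle} of $p\in[0,1]$ is $\theta_p:=\arcsin\sqrt p$.
For $a<b$ we have $\Delta=\sin(\theta_b-\theta_a)\sin(\theta_b+\theta_a)$, and $\sin(\theta_b+\theta_a)=\sqrt{b(1-a)}+\sqrt{a(1-b)}$ lies in $[w,2w]$.
Together with $w^2=b-ab$, this gives
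\begin{equation}\label{eq:angles}
 \frac{\Delta}{2w}\le\theta_b-\theta_a\le\frac{\pi\Delta}{2w},
 \qquad\qquad \Delta\le w^2\le w\le1 .
\end{equation}
We use two standard facts about a trigonometric polynomial $G$ of degree at most $n$ with $|G|\le1$ on $\mathbb R$.
These are Bernstein's inequality $|G'|\le n$ on $\mathbb R$, and the bound $|G(z)|\le e^{n|\operatorname{Im}z|}$ on $\mathbb C$.

\paragraph{Quantum multi-armed bandits.}
The model is that of \citet{wan} and \citet{liu}.
Arm $i$ has a finite probability space $(\Omega_i,P_i)$, a reward $y_i:\Omega_i\to[0,1]$ with mean $\mu(i)$, and a unitary oracle satisfying
\[
 \cO_i|0\rangle=\sum_{\omega\in\Omega_i}\sqrt{P_i(\omega)}\,|\omega\rangle|y_i(\omega)\rangle .
\]
In each round a policy selects an arm classically and makes at most one query to its oracle or the inverse.
It may keep quantum memory, and operations that do not depend on the instance are free and exact.
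Let $\mu^\star=\max_i\mu(i)$ and $\Delta_i=\mu^\star-\mu(i)$, and let $N_i(n)$ count the selections of arm $i$ in the first $n$ rounds.
The expected regret of a policy $\pi$ on an instance $\nu$ is $R_T^\pi(\nu)=\sum_i\Delta_i\,\E_\nu[N_i(T)]$.

An \emph{$S$-instance} is an instance with all means in $S$.
For $\theta\in\mathbb R$, the \emph{canonical oracle} $\cO_\theta$ rotates the plane spanned by $|0\rangle|0\rangle$ and $|1\rangle|1\rangle$ through the angle $\theta$ and fixes its orthogonal complement.
A \emph{canonical instance} uses the oracle $\cO_{\theta_p}$ for each arm of mean $p$.
On canonical instances, $R_T^\pi$ is a continuous function of the means for fixed $\pi$ and $T$.

\paragraph{Chebyshev numbers and capacity.}
Moving a zero of a polynomial to the nearest point of $[0,1]$ does not increase its distance to any point of $[0,1]$.
Hence $\chi_k(E)$ is the least supremum norm on $E$ of a monic polynomial of degree $k$.
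For compact $E$, the Fekete--Szeg\H{o} theorem \citep[Section~5.5]{ransford} identifies the logarithmic capacity as
\begin{equation}\label{eq:cap}
 \capa(E)=\lim_{k\to\infty}\chi_k(E)^{1/k}=\inf_{k\ge1}\chi_k(E)^{1/k}.
\end{equation}
We also write $\kappa_E(y):=\min\{k\ge0:\chi_k(E)\le1/y\}$ for $y>0$.

\begin{lemma}[Basic properties]\label{lem:cheb}
Let $E,S\subseteq[0,1]$ be nonempty.
\begin{enumerate}[label=(\roman*),nosep]
\item $\chi_{k+l}(E)\le2^{-l}\chi_k(E)$. Moreover, $\chi_k(E)=0$ if and only if $|E|\le k$.
\item If $E$ contains $k+1$ points at mutual distances at least $\delta$, then $\chi_k(E)\ge(k\delta/6)^k$.
\item For $a<b$ in $S$, we have $\kappa_{S_{a,b}}(y)\le(2+\log_2(1/\Delta))\,\kappa_S(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), multiply by $(x-1/2)^l$, and recall that a monic polynomial of degree $k$ has at most $k$ zeros.
For (ii), let the points be $y_0<\dots<y_k$ and let $Q$ be monic of degree $k$.
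Lagrange interpolation gives
\[
 1=\sum_{i=0}^k\frac{Q(y_i)}{\prod_{j\ne i}(y_i-y_j)}
 \le\sup_E|Q|\sum_{i=0}^k\frac{1}{\delta^k\,i!\,(k-i)!}
 =\sup_E|Q|\,\frac{2^k}{\delta^kk!},
\]
and $k!\ge(k/3)^k$.
For (iii), the polynomial $\Delta^{-k}Q(b+\Delta x)$ is monic in $x$, so $\chi_k(S_{a,b})\le\Delta^{-k}\chi_k(S)$.
Now apply (i) with $l=k\lceil\log_2(1/\Delta)\rceil$.
\end{proof}

\paragraph{Quantum subroutines.}
We need two known primitives for a reward oracle with mean $\mu$.
Appendix~\ref{app:subroutines} derives the forms below from the cited results.
Neither primitive needs controlled access to the oracle.

\begin{lemma}[Angle estimation; from {\citealp{bhmt}}]\label{lem:angle}
For every real $n\ge1$, there is a procedure that makes $O(n)$ queries and returns $\widehat\theta\in[0,\pi/2]$ with $\Pr[|\widehat\theta-\theta_\mu|\ge\gamma]\le(n\gamma)^{-2}$ for all $\gamma>0$.
\end{lemma}

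\begin{lemma}[Polynomial tests; from {\citealp{gslw}}]\label{lem:qsvt}
For every real polynomial $P$ with $|P|\le1$ on $[0,1]$, there is a test that makes at most $2\deg P$ queries and accepts with probability $P(\mu)^2$.
\end{lemma}

\section{Lower Bounds}

This section proves the lower bound in Theorem~\ref{thm:main}.

\begin{theorem}[Minimax lower bound]\label{thm:lb}
There is a universal constant $c>0$ with the following property.
For every $S\subseteq[0,1]$ with $|S|\ge2$, every $K\ge2$ and $T\ge1$, and every policy $\pi$, some canonical $S$-instance $\nu$ satisfies $R_T^\pi(\nu)\ge cK\Phi_S(T/K)$.
\end{theorem}

\subsection{Hard Instances and Proof Overview}

Fix $0\le a<b\le1$.
The \emph{baseline} $\nu^0$ is the canonical instance with mean $b$ on arm $1$ and mean $a$ on all other arms.
For $i\ge2$ and $s\in I_{a,b}$, the \emph{alternative} $\nu^{i,s}$ is obtained from $\nu^0$ by changing the mean of arm $i$ to $s$.

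Section~\ref{sec:single} shows that a test which often accepts the mean $a$ has an acceptance probability that dominates a monic polynomial on the window.
Section~\ref{sec:reduction} turns this into a trade-off between the regret on $\nu^0$ and the regret on any given set of alternatives.
The trade-off loses an additive $O(w)$ per arm.
Section~\ref{sec:complete} absorbs this loss by a separate search lower bound.

\subsection{A Pointwise Lower Bound for Single-Arm Tests}\label{sec:single}

We start from the polynomial representation used by \citet{liu} and \citet{hu}.

\begin{lemma}[Polynomial representation]\label{lem:poly}
Fix a policy, an arm $i$, the oracles of all other arms, and integers $q\ge0$ and $n\le T$.
Let $G(\theta)$ be the probability that $N_i(n)\le q$ when arm $i$ has oracle $\cO_\theta$.
Then $G$ is a real trigonometric polynomial of degree at most $2q$, and $0\le G\le1$ on $\mathbb R$.
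\end{lemma}

\begin{proof}
Simulate the policy for $n$ rounds, and stop before querying if it selects arm $i$ for the $(q+1)$-th time.
This decides the event with at most $q$ queries to $\cO_\theta^{\pm1}$.
After measurements are deferred, the simulation consists of operations independent of $\theta$ and $q$ steps that apply $I$, $\cO_\theta$ or $\cO_\theta^{-1}$ according to a control register.
The matrix entries of each such step have degree at most one in $\theta$.
The final amplitudes therefore have degree at most $q$, and probabilities have degree at most $2q$.
\end{proof}

The next lemma takes the place of the Remez inequality in \citet{liu}.

\begin{lemma}[Monic minorant]\label{lem:minorant}
Let $G$ be a trigonometric polynomial of degree at most $n$ with $0\le G\le1$ on $\mathbb R$ and $G(\theta_a)\ge1/2$.
Then there are an integer $k\lesssim1+n\Delta/w$ and points $x_1,\dots,x_k\in[0,1]$ such that
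\[
 G(\theta_s)\ge\prod_{j=1}^k\Big|\frac{s-b}{\Delta}-x_j\Big|
 \qquad\text{for all }s\in I_{a,b}.
\]
\end{lemma}

\begin{proof}
We rescale the angle, divide out the nearby zeros, and then return to the variable $s$.

Put $\rho=\pi\Delta/w$, and for $s\in I_{a,b}$ let $z(s)=(\theta_s-\theta_a)/\rho$ and $x(s)=(s-b)/\Delta$.
Since $s-a\le2\Delta$ and $w(a,s)\ge w$, inequality~\eqref{eq:angles} gives $z(s)\in[0,1]$.
For $p\in I_{a,b}$, the derivative of $\sin^2$ at $\theta_p$ is $2\sqrt{p(1-p)}\le2\sqrt{2b(1-a)}\le3w$.
Hence
\begin{equation}\label{eq:zx}
 |z(s)-z(s')|\ge\frac{|s-s'|}{3w\rho}=\frac{|x(s)-x(s')|}{3\pi}
 \qquad\text{for }s,s'\in I_{a,b}.
\end{equation}

Let $f(z)=G(\theta_a+\rho z)$ and $B=4n\rho$.
The function $f$ is entire, with $f(0)\ge1/2$ and $|f(z)|\le e^B$ for $|z|\le4$.
Let $z_1,\dots,z_m$ be its zeros in $|z|\le2$, listed with multiplicity.
Jensen's formula on the disc of radius $4$ gives $m\log2\le B+\log2$.
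Define
\[
 g(z):=f(z)\prod_{j=1}^m\frac{2}{z-z_j}.
\]
Each factor in the product has modulus at most $1$ on $|z|=4$ and at least $1$ at $z=0$.
Thus $|g(0)|\ge1/2$, and $|g|\le e^B$ on $|z|\le4$ by the maximum principle.
The function $B-\log|g|$ is nonnegative and harmonic on $|z|<2$.
By Harnack's inequality, it is at most $3(B+\log2)$ on $|z|\le1$.
Equivalently, $|g(z)|\ge e^{-2B}/8$ for $|z|\le1$.

The set $z(I_{a,b})$ is a compact real interval.
Let $z(s_j)$ be its point nearest to $z_j$, and put $x_j=x(s_j)$.
By convexity, $|z(s)-z_j|\ge|z(s)-z(s_j)|$ for every $s\in I_{a,b}$.
Using~\eqref{eq:zx}, we obtain
\[
 G(\theta_s)=|g(z(s))|\prod_{j=1}^m\frac{|z(s)-z_j|}{2}
 \ge\frac{e^{-2B}}{8\,(6\pi)^m}\prod_{j=1}^m|x(s)-x_j| .
\]
With $l=\lceil\log_2(8e^{2B}(6\pi)^m)\rceil$, the leading constant is at least $2^{-l}\ge|x(s)-1/2|^l$.
Appending $l$ zeros at $1/2$ proves the lemma with $k=m+l\lesssim1+B$.
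\end{proof}

\subsection{From Bandit Regret to Chebyshev Numbers}\label{sec:reduction}

\begin{lemma}[Regret trade-off]\label{lem:reduction}
Let $F\subseteq I_{a,b}$ be nonempty, let $i\ge2$, and suppose that the policy $\pi$ satisfies $m:=\E_{\nu^0}[N_i(T)]\le T/4$.
Then there is an integer $k\lesssim1+m\Delta/w$ such that
\[
 \sup_{s\in F}R_T^\pi(\nu^{i,s})\ge\frac{T\Delta}{2}\,\chi_k(F_{a,b}).
\]
\end{lemma}

\begin{proof}
Let $q=\lfloor2m\rfloor\le T/2$, and let $G$ be the polynomial of Lemma~\ref{lem:poly} for the event $N_i(T)\le q$, with the other arms as in $\nu^0$.
Markov's inequality gives $G(\theta_a)\ge1-m/(q+1)\ge1/2$.
In $\nu^{i,s}$, every arm other than $i$ has gap at least $s-b$.
On the event $N_i(T)\le q$, those arms are selected at least $T/2$ times.
Writing $x=(s-b)/\Delta$ and applying Lemma~\ref{lem:minorant} with $n=2q$, we get
\[
 R_T^\pi(\nu^{i,s})\ge\frac T2(s-b)\,G(\theta_s)\ge\frac{T\Delta}{2}\,\Big|x\prod_j(x-x_j)\Big| .
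\]
The polynomial on the right is monic of degree $O(1+m\Delta/w)$.
Take the supremum over $s\in F$.
\end{proof}

\subsection{Completing the Minimax Lower Bound}\label{sec:complete}

\begin{lemma}[Search lower bound]\label{lem:search}
For every policy $\pi$, some canonical $\{a,b\}$-instance $\nu$ satisfies $R_T^\pi(\nu)\gtrsim\min\{Kw,T\Delta\}$.
\end{lemma}

\begin{proof}
Let $\eta=\theta_b-\theta_a$, so that $\eta\le2\Delta/w$ by~\eqref{eq:angles}.
Set
\[
 n=\min\big\{T,\ \max\{1,\lfloor K/(9\eta)\rfloor\}\big\},\qquad q=\lfloor3n/(2K)\rfloor .
\]
Either $n\le K/(9\eta)$, or $n=1$ and $q=0$.
In both cases $q\eta\le1/6$.

When all arms have mean $a$, some arm $i$ has $\E[N_i(n)]\le n/K$.
Let $G$ be the polynomial of Lemma~\ref{lem:poly} for the event $N_i(n)\le q$, with all other means equal to $a$.
Markov's inequality gives $G(\theta_a)\ge1/3$.
Bernstein's inequality applied to $2G-1$ gives $|G'|\le q$, so $G(\theta_b)\ge1/6$.
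Now give arm $i$ mean $b$.
Since $q\le3n/4$, the regret is at least $\Delta(n-q)G(\theta_b)\ge\Delta n/24$.
Finally, $n\ge\min\{T,K/(18\eta)\}\ge\min\{T,Kw/(36\Delta)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $M$ be the supremum of $R_T^\pi$ over canonical $S$-instances, and let $\tau=T/K$.
Fix $a<b$ in $S$, and let $\varphi$ be the inner minimum in~\eqref{eq:Phi}.
It suffices to show that $\varphi\lesssim M/K$.
Note that $k=0$ gives $\varphi\le\tau\Delta$.

\textbf{Case 1:} $\tau\Delta\le w$.
Lemma~\ref{lem:search} gives $\varphi\le\tau\Delta\lesssim M/K$.

\textbf{Case 2:} $\tau\Delta>w$.
Lemma~\ref{lem:search} now gives $w\lesssim M/K$.
Since $R_T^\pi(\nu^0)\le M$, there is an arm $i\ge2$ for which $m=\E_{\nu^0}[N_i(T)]$ satisfies $m\Delta\le M/(K-1)\le2M/K$.
If $m>T/4$, then $\varphi\le T\Delta\le8M/K$.
Otherwise, Lemma~\ref{lem:reduction} with $F=S\cap I_{a,b}$ provides an integer $k$ with
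\[
 kw\lesssim w+m\Delta\lesssim M/K
 \qquad\text{and}\qquad
 \tau\Delta\,\chi_k(S_{a,b})\le2M/K .
\]
Adding these two bounds completes the proof.
\end{proof}

\section{Upper Bounds}

Throughout this section, $S$ is closed, $D$ is its diameter, and $\eps>0$ is a tolerance.
If $D\le\eps$, every policy has regret at most $T\eps$, and our algorithm plays arbitrarily.
We therefore assume $D>\eps$.
For $0<r\le D$, define
\[
 \Lambda(r):=\sup\Big\{w(a,b)\,\kappa_{S_{a,b}}\Big(\frac{b-a}{\eps}\Big):a,b\in S,\ b-a\ge r\Big\},
\]
which is finite by Lemma~\ref{lem:cheb}(i).
Since $\kappa_E(y)\ge1$ for $y>1$,
\begin{equation}\label{eq:wLambda}
 w(a,b)\le\Lambda(r)\qquad\text{whenever }a,b\in S,\quad b-a\ge r,\quad b-a>\eps .
\end{equation}
Applying this to the two extreme points of $S$ and using~\eqref{eq:angles}, we get $\Lambda(r)\ge D\ge r$.

\subsection{Chebyshev Filters}

We first construct a polynomial that excludes a single value.

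\begin{lemma}[One zero]\label{lem:onezero}
Let $0\le a<b\le1$ and $z\in[b,2b-a]$.
There is a real polynomial $Q$ of degree at most $22w/\Delta$ such that $Q(a)=1$, $|Q|\le1$ on $[0,1]$, and $|Q(p)|\le|p-z|/\Delta$ for $p\in I_{a,b}$.
\end{lemma}

\begin{proof}
We multiply a parabola that peaks at $a$ and vanishes at $z$ by a kernel that cancels its growth.
Let $N=\lceil5w/\Delta\rceil$, and let $H(\phi)=\big(\frac{\sin N\phi}{N\sin\phi}\big)^2$ be the normalized Fej\'er kernel.
The function
\[
 \theta\mapsto1-\big(1-H(\theta-\theta_a)\big)\big(1-H(\theta+\theta_a)\big)
\]
is an even trigonometric polynomial in $2\theta$ of degree at most $2(N-1)$.
It therefore equals $J(\sin^2\theta)$ for a real polynomial $J$ of degree at most $2(N-1)$.
Since $0\le H\le1$ and $H(0)=1$, we have $0\le J\le1$ on $[0,1]$ and $J(a)=1$.

For $p\in[0,1]$, put $u=|p-a|/\Delta$, $y=|\sin(\theta_p-\theta_a)|$ and $v=wy/\Delta$.
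We have
\[
 y\le\sin(\theta_p+\theta_a)\le\sin2\theta_a+y\le2w+y .
\]
The lower bound gives $J(p)\le H(\theta_p-\theta_a)+H(\theta_p+\theta_a)\le2/(Ny)^2\le2/(25v^2)$.
The upper bound gives $|p-a|\le y(2w+y)$, and hence $u\le2v+v^2$ because $\Delta\le w^2$.
If $u\ge1$, it follows that $v\ge\sqrt2-1>2/5$, so $u\le6v^2$.
Thus
\begin{equation}\label{eq:J}
 J(p)\le\frac1{2u}\qquad\text{whenever }u\ge1 .
\end{equation}

Define
\[
 Q(p):=J(p)^2\Big(1-\frac{(p-a)^2}{(z-a)^2}\Big).
\]
Then $Q(a)=1$ and $\deg Q\le4(N-1)+2\le22w/\Delta$, using $w\ge\Delta$.
Since $z-a\ge\Delta$, the second factor has modulus at most $\max\{1,u^2\}$, so~\eqref{eq:J} gives $|Q|\le1$ on $[0,1]$.
For $p\in I_{a,b}$ we have $1\le u\le2$, and therefore
\[
 |Q(p)|\le\frac14\,|z-p|\,\frac{(z-a)+(p-a)}{(z-a)^2}\le\frac{3|z-p|}{4\Delta}. \qedhere
\]
\end{proof}

\begin{lemma}[Filters]\label{lem:filter}
For every $a\in S$ and $0<r\le D$, there is a real polynomial $P_{a,r}$ of degree at most $44\Lambda(r)/r$ such that $P_{a,r}(a)=1$, $|P_{a,r}|\le1$ on $[0,1]$, and
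\[
 |P_{a,r}(s)|\le\frac{2\eps}{s-a}\qquad\text{for all }s\in S\text{ with }s\ge a+r .
\]
\end{lemma}

\begin{proof}
Let $b_1=\min(S\cap[a+r,\infty))$ and $b_{l+1}=\min(S\cap[2b_l-a,\infty))$, for as long as these sets are nonempty.
The distances $d_l=b_l-a$ satisfy $d_l\ge2^{l-1}r$, so the sequence is finite.
The windows $I_{a,b_l}$ cover $S\cap[a+r,\infty)$.

Let $k_l=\kappa_{S_{a,b_l}}(d_l/\eps)$, and let $x_{l,1},\dots,x_{l,k_l}\in[0,1]$ attain $\chi_{k_l}(S_{a,b_l})$.
Apply Lemma~\ref{lem:onezero} to the pair $(a,b_l)$ and each point $z=b_l+d_lx_{l,j}$.
Let $P_{a,r}$ be the product of all the resulting polynomials, where an empty product is $1$.
It equals $1$ at $a$ and is bounded by $1$ on $[0,1]$.
Its degree is at most
\[
 \sum_l\frac{22\,k_l\,w(a,b_l)}{d_l}\le22\Lambda(r)\sum_l\frac1{d_l}\le\frac{44\Lambda(r)}{r}.
\]
For $s\in S\cap I_{a,b_l}$, we keep only the factors belonging to window $l$ and obtain
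\[
 |P_{a,r}(s)|\le\prod_{j=1}^{k_l}\Big|\frac{s-b_l}{d_l}-x_{l,j}\Big|\le\frac{\eps}{d_l}\le\frac{2\eps}{s-a}. \qedhere
\]
\end{proof}

\subsection{From Filters to Mean Estimates}

\paragraph{The estimation procedure.}
Given an oracle $\cO$ and a radius $0<r\le D$, let $n=44\Lambda(r)/r\ge1$.
The procedure $\FE(\cO,r)$ repeats the following attempt, on fresh registers, until it returns.
\begin{enumerate}[nosep]
\item Obtain $\widehat\theta$ from Lemma~\ref{lem:angle} with parameter $16n$.
\item Let $A$ be a point of $S$ whose angle is nearest to $\widehat\theta$.
\item Run the test of Lemma~\ref{lem:qsvt} for $P_{A,r}$. If it accepts, return $A$.
\end{enumerate}

\begin{lemma}[Filtered estimates]\label{lem:estimate}
If the mean $\mu$ lies in $S$, then $\FE(\cO,r)$ makes $O(\Lambda(r)/r)$ queries in expectation, and its output $Y$ satisfies
\begin{align}
 \Pr[|Y-\mu|\ge\gamma]&\le(r/\gamma)^2\qquad\text{for all }\gamma>\eps,\label{eq:tail}\\
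 \E[(\mu-Y-r)_+]&\le24\,\eps^2/r .\label{eq:under}
\end{align}
\end{lemma}

\begin{proof}
Since $\mu\in S$, the choice of $A$ gives $|\theta_A-\theta_\mu|\le2|\widehat\theta-\theta_\mu|$.
With probability at least $3/4$, we have $|\widehat\theta-\theta_\mu|<1/(8n)$ and hence $|\theta_A-\theta_\mu|<1/(4n)$.
The trigonometric polynomial $P_{A,r}(\sin^2\theta)$ has degree at most $2n$, is bounded by $1$, and equals $1$ at $\theta_A$.
On this event, Bernstein's inequality therefore gives $P_{A,r}(\mu)\ge1/2$.
So each attempt succeeds with probability at least $3/16>1/6$.
An attempt costs $O(n)$ queries, which proves the query bound.

The output has the law of $A$ conditioned on acceptance.
Thus every nonnegative function $h$ satisfies
\begin{equation}\label{eq:rejection}
 \E[h(Y)]\le6\,\E\big[h(A)\,P_{A,r}(\mu)^2\big].
\end{equation}

Inequality~\eqref{eq:tail} is trivial for $\gamma<r$, so let $\gamma\ge r$ and $\gamma>\eps$.
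If $|A-\mu|\ge\gamma$, then~\eqref{eq:angles} and~\eqref{eq:wLambda}, applied to the pair formed by $A$ and $\mu$, give $|\theta_A-\theta_\mu|\ge\gamma/(2\Lambda(r))$.
This forces $|\widehat\theta-\theta_\mu|\ge\gamma/(4\Lambda(r))$, which has probability at most $(r/(176\gamma))^2$.
Now~\eqref{eq:tail} follows from~\eqref{eq:rejection}.

Finally, $(\mu-A-r)_+$ vanishes unless $\mu\ge A+r$.
In that case Lemma~\ref{lem:filter} gives
\[
 (\mu-A-r)_+\,P_{A,r}(\mu)^2\le\frac{4\eps^2}{\mu-A}\le\frac{4\eps^2}{r}.
\]
Together with~\eqref{eq:rejection}, this proves~\eqref{eq:under}.
\end{proof}

\subsection{Algorithm}

Algorithm~\ref{alg:main} keeps an upper confidence bound $U_i$ for each arm.
It repeatedly takes the arm with the largest bound and estimates its mean again with half the previous radius.
Each query uses one round on that arm.

\begin{algorithm}[H]
\caption{\ChebUCB}\label{alg:main}
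\DontPrintSemicolon
\KwIn{Closed set $S$ of diameter $D$, tolerance $\eps<D$, horizon $T$}
Set $r_j\gets2^{-j}D$ for $j\ge0$, and set $U_i\gets+\infty$ and $j_i\gets0$ for all $i\in[K]$\;
\While{fewer than $T$ rounds have been used}{
 Choose an arm $i$ with the largest $U_i$\;
 $Y\gets\FE(\cO_i,r_{j_i})$, interrupting the call after round $T$\;
 $U_i\gets Y+r_{j_i}$ and $j_i\gets j_i+1$\;
}
\end{algorithm}

\subsection{Regret Analysis}

\begin{theorem}[Regret of \ChebUCB]\label{thm:ub}
Let $S\subseteq[0,1]$ be closed with $|S|\ge2$, and let $\nu$ be any $S$-instance.
\begin{enumerate}[label=(\roman*),nosep]
\item With $\eps=K\Phi_S(T/K)/T$, the expected regret of \ChebUCB{} is $O(K\Phi_S(T/K))$.
\item With $\eps=1/T$, it is $O\big(1+\kappa_S(T)\sum_{i:\Delta_i>0}\log(2/\Delta_i)\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both parts follow from the bound
\begin{equation}\label{eq:master}
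 R_T(\nu)\lesssim T\eps+\sum_{i:\Delta_i>0}\ \sum_{j\ge0}\Lambda(r_j)\min\Big\{\frac{\Delta_i}{r_j},\frac{r_j}{\Delta_i}\Big\}.
\end{equation}
Its first term pays for underestimating an optimal arm, and its second term pays for exploring the other arms.
This division follows \citet[Theorem~4.1]{liu}.

Calls to \FE{} use fresh registers.
We may therefore draw in advance, independently over all pairs $(i,j)$, the output $Y_{i,j}$ and the query count $q_{i,j}$ of an uninterrupted call on arm $i$ with radius $r_j$.

\textbf{Underestimating an optimal arm.}
Fix an optimal arm $i^\star$, and let $Z=\sup_{j\ge0}(\mu^\star-Y_{i^\star,j}-r_j)_+$.
Then $U_{i^\star}\ge\mu^\star-Z$ at all times.
Moreover,
\[
 Z\le\eps+\sum_{j:r_j>\eps}(\mu^\star-Y_{i^\star,j}-r_j)_+
 +\sum_{j:r_j\le\eps}(\mu^\star-Y_{i^\star,j}-\eps)_+ .
\]
We bound the first sum by~\eqref{eq:under}, and the second by integrating~\eqref{eq:tail} over $\gamma>\eps$.
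This gives
\[
 \E[Z]\le\eps+\sum_{j:r_j>\eps}\frac{24\eps^2}{r_j}+\sum_{j:r_j\le\eps}\frac{r_j^2}{\eps}\le51\eps .
\]
Rounds spent on arms with $\Delta_i\le\max\{2Z,4\eps\}$ thus contribute $O(T\eps)$ to the expected regret.

\textbf{Exploring the other arms.}
Let $\mathcal A_{i,j}$ be the event $Y_{i,j}+r_j>\mu(i)+\Delta_i/2$.
The call on arm $i$ with radius $r_{j+1}$ can start only if $Y_{i,j}+r_j\ge\mu^\star-Z$.
When $\Delta_i>2Z$, this implies $\mathcal A_{i,j}$.
Hence, for every realization, the remaining regret is at most
\begin{equation}\label{eq:pathwise}
 \sum_{i:\Delta_i>4\eps}\Delta_i\Big(q_{i,0}+\sum_{j\ge0}q_{i,j+1}\mathbf 1_{\mathcal A_{i,j}}\Big).
\end{equation}
Fix an arm with $\Delta_i>4\eps$.
If $r_j\le\Delta_i/4$, then $\mathcal A_{i,j}$ implies $Y_{i,j}-\mu(i)>\Delta_i/4>\eps$, and~\eqref{eq:tail} applies.
For all $j$ we therefore have
\[
 \Pr[\mathcal A_{i,j}]\le\min\{1,16r_j^2/\Delta_i^2\}\le64\min\{1,r_{j+1}^2/\Delta_i^2\}.
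\]
The event $\mathcal A_{i,j}$ is independent of $q_{i,j+1}$, and $\E[q_{i,j}]\lesssim\Lambda(r_j)/r_j$.
Also $r_0=D\ge\Delta_i$, so the first call is covered by the term $j=0$ of~\eqref{eq:master}.
Taking expectations in~\eqref{eq:pathwise} proves~\eqref{eq:master}.

\textbf{Choosing the tolerance.}
For (i), let $\tau=T/K$ and $\Phi=\Phi_S(\tau)$, so that $\eps=\Phi/\tau$.
For each pair $a<b$ in $S$, the minimizing $k$ in~\eqref{eq:Phi} satisfies $\chi_k(S_{a,b})\le\eps/\Delta$ and $kw\le\Phi$.
Hence $\Lambda(r)\le\Phi$ for all $r$.
Since $\sum_j\min\{\Delta_i/r_j,r_j/\Delta_i\}\le4$, the right side of~\eqref{eq:master} is $O(K\Phi)$.

For (ii), Lemma~\ref{lem:cheb}(iii) gives $\Lambda(r)\le\kappa_S(T)(2+\log_2(1/r))$.
Substitute this into~\eqref{eq:master} and use $\log_2(1/r_j)\le\log_2(1/\Delta_i)+|\log_2(\Delta_i/r_j)|$.
The weights in the sum over $j$ are $2^{-|\log_2(\Delta_i/r_j)|}$, so this sum is $O(\kappa_S(T)\log(2/\Delta_i))$.
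\end{proof}

\begin{remark}[Sets that are not closed]\label{rem:closure}
By continuity, a policy has the same worst-case regret over canonical $S$-instances as over canonical $\overline S$-instances.
Applying Theorems~\ref{thm:lb} and~\ref{thm:ub} to $\overline S$ shows that an arbitrary set $S$ has minimax regret $\Theta(K\Phi_{\overline S}(T/K))$.
\end{remark}

\section{Rates Between Bounded and Logarithmic Regret}

We now evaluate $\Phi_S$.
Write $L=\log\tau$, and let $\varphi(a,b)$ be the inner minimum in~\eqref{eq:Phi}.
Lemma~\ref{lem:cheb}(i) gives
\begin{align}
 \varphi(a,b)&\le1+w\min\{|S\cap I_{a,b}|,\lceil\log_2\tau\rceil\}&&\text{for }\tau\ge1,\label{eq:up}\\
 \varphi(a,b)&\ge\min\{kw,\ \tau\Delta\,\chi_k(S_{a,b})\}&&\text{for every }k\ge0.\label{eq:low}
\end{align}
If $\chi_k(S_{a,b})\ge\tau^{-1/2}$, then $k\le2^k\le\sqrt\tau$.
Since $w\ge\Delta$, inequality~\eqref{eq:low} yields
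\begin{equation}\label{eq:lowsimple}
 \chi_k(S_{a,b})\ge\tau^{-1/2}\quad\Longrightarrow\quad\Phi_S(\tau)\ge k\Delta .
\end{equation}
We need two further observations.

\begin{lemma}[Covering by windows]\label{lem:cover}
Every $S\subseteq[0,1]$ is covered by a countable set together with countably many windows $I_{a,b}$ with $a,b\in S$.
\end{lemma}

\begin{proof}
Let $S_0$ be a countable dense subset of $S$.
Only countably many points of $S$ are isolated from the left, since they are the right endpoints of disjoint open intervals.
For any other $s\in S$, choose $a\in S_0$ with $a<s$, and then $b\in S_0$ with $(a+s)/2<b<s$.
Then $s\in I_{a,b}$.
\end{proof}

\begin{lemma}[Sets accumulating at one]\label{lem:atone}
Let $n_S(h)=|S\cap[0,1-h]|$.
For $\tau\ge2$,
\[
 \Phi_S(\tau)\lesssim\kappa_S(\tau)+\sup_{0<h\le1}\sqrt h\,\min\{n_S(h),L\}.
\]
\end{lemma}

\begin{proof}
Fix $a<b$ in $S$ and let $h=1-a$, so that $w\le\sqrt h$.
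Note that $\kappa_S(\tau)\ge1$.
If $\Delta\ge h/3$, Lemma~\ref{lem:cheb}(iii) gives $\varphi(a,b)\le1+\sqrt h\,(2+\log_2(3/h))\,\kappa_S(\tau)\lesssim\kappa_S(\tau)$.
Otherwise $I_{a,b}\subseteq[0,1-h/3]$, and we apply~\eqref{eq:up}.
\end{proof}

\begin{theorem}[Possible rates]\label{thm:range}
Let $S\subseteq[0,1]$ be closed with $|S|\ge2$.
\begin{enumerate}[label=(\roman*),nosep]
\item As $\tau\to\infty$, $\Phi_S(\tau)$ increases to $\sup_{a<b}w(a,b)\,|S\cap I_{a,b}|\in(0,\infty]$, where $a,b$ range over $S$.
\item If $\capa(S)>0$, then $\Phi_S(\tau)\asymp\log\tau$ for large $\tau$, with constants depending on $S$.
\end{enumerate}
Moreover, let $f$ be a continuous, increasing, unbounded, concave function on $[0,\infty)$, normalized by $f(0)=0$ and $f(1)=1$.
\begin{enumerate}[label=(\roman*),nosep,start=3]
\item Some closed set $S$ has $\Phi_S(\tau)\asymp f(\log\tau)$ for large $\tau$, with constants depending on $f$.
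\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:cheb}(i), $\chi_k(S_{a,b})$ is positive exactly when $k<|S\cap I_{a,b}|$.
Hence $\varphi(a,b)$ increases to $w\,|S\cap I_{a,b}|$.
An increasing limit commutes with the supremum over pairs.

(ii) A countable union of compact sets of capacity zero has capacity zero \citep[Section~3.2]{ransford}.
By Lemma~\ref{lem:cover}, some pair in $S$ therefore has $c:=\capa(S_{a,b})>0$.
By~\eqref{eq:cap}, $\chi_k(S_{a,b})\ge c^k$.
The claim follows from~\eqref{eq:lowsimple} and~\eqref{eq:up}.

(iii) Let $g=f^{-1}$ and $\lambda_i=g(2^i)/2^i$ for $i\ge0$.
Since $g$ is convex with $g(0)=0$, the ratio $g(y)/y$ is nondecreasing, so $1=\lambda_0\le\lambda_1\le\cdots$.
If this sequence is bounded, then $f$ grows linearly and $S=[0,1]$ works by (ii).
Otherwise put $h_i=e^{-\lambda_i}$ and
\[
 B_i=\{1-h_il/2^i:l=0,1,\dots,2^i\},\qquad S=\{0,\tfrac12\}\cup\bigcup_{i\ge0}B_i .
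\]
The set $S$ is closed because $h_i\to0$.

For the lower bound, let $k=2^i$.
The block $B_i\subseteq[1/2,1]$ consists of $k+1$ points with spacing $h_i/k$.
Lemma~\ref{lem:cheb}(ii) gives $\chi_k(S_{0,1/2})\ge(h_i/3)^k\ge e^{-3g(k)}$.
Take the largest such $k$ with $g(k)\le L/6$.
Then $k\ge f(L/6)/2\ge f(L)/12$, and~\eqref{eq:lowsimple} gives $\Phi_S(\tau)\ge f(L)/24$.

For the upper bound, we estimate both terms in Lemma~\ref{lem:atone}.
With $k=2^i$, place one zero at each point of $\{0,1/2\}\cup B_0\cup\dots\cup B_{i-1}$ other than $1$, and place $k$ zeros at $1$.
All remaining points of $S$ lie within $h_i$ of $1$, so $\chi_{2k+1}(S)\le h_i^k=e^{-g(k)}$.
Taking the smallest such $k$ with $k\ge f(L)$ gives $\kappa_S(\tau)\lesssim f(L)$.

If $h>h_0$, then $n_S(h)\le2$.
Otherwise let $i$ be the largest index with $h_i\ge h$, so that $n_S(h)\le3\cdot2^i$.
For $y=\min\{2^i,L\}$ we have $g(y)\le\lambda_iy\le L\log(1/h)$.
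Since $\log(1/h)\ge1$, concavity gives $y\le f(L)\log(1/h)$.
Thus $\sqrt h\min\{n_S(h),L\}\le3\sqrt h\,y\lesssim f(L)$.
\end{proof}

The middle-thirds Cantor set has positive capacity \citep[Section~5.3]{ransford}, so it forces logarithmic regret although it has measure zero.
The remaining rows of Table~\ref{tab:rates} are computed in Appendix~\ref{app:table}.

\section{Instance-Dependent Regret and Logarithmic Capacity}

Call $S\subseteq[0,1]$ \emph{$F_\sigma$-polar} if it is contained in a countable union of compact sets of capacity zero.
A sequence $(\pi_T)$ of policies, one for each horizon, is \emph{consistent on $S$} if for every canonical $S$-instance $\nu$ there is an $\alpha<1$ with $R_T^{\pi_T}(\nu)=O(T^\alpha)$.
In this section, asymptotic notation refers to a fixed instance.

\begin{theorem}[Capacity dichotomy]\label{thm:dichotomy}
Let $K\ge2$ and $S\subseteq[0,1]$.
\begin{enumerate}[label=(\roman*),nosep]
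\item If $S$ is $F_\sigma$-polar, there is a policy $\pi$, independent of the horizon, with $R_T^\pi(\nu)=o(\log T)$ on every $S$-instance.
\item If $S$ is countable and $f(T)\to\infty$, there is such a policy with $R_T^\pi(\nu)=O(f(T))$ on every $S$-instance.
\item If $S$ is not $F_\sigma$-polar, there is a canonical $S$-instance $\nu^0$ such that every sequence consistent on $S$ satisfies $\liminf_{T\to\infty}R_T^{\pi_T}(\nu^0)/\log T>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the upper bounds we restart \ChebUCB{} on an increasing sequence of sets.
The algorithm is well defined even when its promise fails, because it always stops at its horizon.
For the lower bound we find a set of positive capacity on which consistency holds uniformly.

(i) Multiplying polynomials shows that $\chi_{2k}(E\cup E')\le\max\{\chi_k(E),\chi_k(E')\}$ for $E,E'\subseteq[0,1]$.
So $S$ is covered by an increasing sequence of compact sets $F_m\subseteq[0,1]$ of capacity zero, each with at least two points.
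By~\eqref{eq:cap}, $\kappa_{F_m}(T)=o(\log T)$ for each $m$.
Let $T_l=2^{2^l}$, and choose $m_l\to\infty$ slowly enough that $\kappa_{F_{m_l}}(T_l)=o(2^l)$.

In epoch $l$, run \ChebUCB{} for $T_l$ rounds with the set $F_{m_l}$ and tolerance $1/T_l$.
The means of a fixed $S$-instance lie in $F_{m_l}$ for all large $l$.
By Theorem~\ref{thm:ub}(ii), epoch $l$ then has regret $o(2^l)$.
If round $T$ falls in epoch $l\ge2$, then $T>T_{l-1}$ and so $2^l\le2\log_2T$.
Summing over the epochs gives $o(\log T)$.

(ii) Cover $S$ by increasing sets $F_l\subseteq[0,1]$ with $|F_l|=l+1$.
Then $\Phi_{F_l}\le l$ by Theorem~\ref{thm:range}(i).
Choose $T_l$ so that $f(T)\ge(l+1)^2$ for all $T\ge T_l$.
In epoch $l$, run the policy of Theorem~\ref{thm:ub}(i) for $T_l$ rounds with the set $F_l$.
On a fixed $S$-instance, the regret up to the end of epoch $l$ is $O(l^2)$.
If round $T$ falls in epoch $l\ge2$, then $T>T_{l-1}$ and so $l^2\le f(T)$.

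(iii) Countable sets are $F_\sigma$-polar, and so are countable unions of $F_\sigma$-polar sets.
By Lemma~\ref{lem:cover}, there are $a<b$ in $S$ such that $S\cap I_{a,b}$ is not $F_\sigma$-polar.
Let $\nu^0$ be the baseline for this pair.
Given a consistent sequence, define for each integer $N\ge1$
\[
 F^N:=\big\{s\in I_{a,b}:R_T^{\pi_T}(\nu^{2,s})\le NT^{1-1/N}\text{ for all }T\ge1\big\}.
\]
These sets are compact, because the regret is continuous in $s$.
By consistency they cover $S\cap I_{a,b}$, so one of them has positive capacity.
Fix such an $N$, and let $c=\capa(F^N_{a,b})\in(0,1)$.

Consistency at $\nu^0$ gives $\E_{\nu^0}[N_2(T)]\le R_T^{\pi_T}(\nu^0)/\Delta\le T/4$ for large $T$.
By Lemma~\ref{lem:reduction} and~\eqref{eq:cap}, there is then an integer $k\lesssim1+R_T^{\pi_T}(\nu^0)/w$ with
\[
 \frac{T\Delta}{2}\,c^k\le NT^{1-1/N}.
\]
This forces $k\ge\frac{\log T}{N\log(1/c)}-O(1)$, which proves the claim.
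\end{proof}

\begin{remark}
Unlike the minimax regret, this dichotomy distinguishes a set from its closure.
For rational means, the minimax regret is $\Theta(K\log(1+T/K))$, yet the regret on each instance can grow arbitrarily slowly.
The compactness requirement in the definition also matters.
A compact set of capacity zero contains no interval, so by Baire's theorem no dense $G_\delta$ subset of $[0,1]$ is $F_\sigma$-polar.
Such a set forces logarithmic regret even if its own capacity is zero.
\end{remark}

\section{Conclusion}

We determined the minimax regret of quantum multi-armed bandits for every set of possible means, up to universal constants.
Excluding one candidate value for an arm costs regret of order $w(a,b)$, and Chebyshev numbers measure the risk that remains after the best choice of exclusions.
On individual instances, logarithmic regret can be avoided exactly when the set is $F_\sigma$-polar.

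Our bounds count oracle queries only, and we have not studied the cost of computing or implementing the filters.
It is also natural to allow a different set for each arm, where the costs of the arms need no longer be equal.
For linear bandits with a known set of parameters, acceptance probabilities depend on several means at once.
We do not know whether a notion of capacity in several complex variables characterizes the regret there.

\appendix

\section{Proofs of Lemmas~\ref{lem:angle} and~\ref{lem:qsvt}}\label{app:subroutines}

Let $V$ apply $\cO$ and then rotate an ancilla from $|0\rangle$ to $\sqrt{1-y}\,|0\rangle+\sqrt y\,|1\rangle$, where $y$ is the content of the reward register.
Let $\Pi$ project onto the ancilla state $|1\rangle$.
Then $\|\Pi V|0\rangle\|^2=\mu$, and each use of $V$ or $V^\dagger$ costs one query.

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
Run amplitude estimation for $(V,\Pi)$ with a Fourier register of size $M$.
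This takes $O(M)$ queries, and no controlled oracle is needed \citep[Remark~2.5]{liu}.
Let $\widetilde\theta\in[0,\pi/2]$ be the angle of the resulting estimate.
By \citet[Theorem~11 and the proof of Theorem~12]{bhmt},
\[
 \Pr\big[|\widetilde\theta-\theta_\mu|>\pi j/M\big]\le\frac1{2(j-1)}\qquad\text{for every integer }j\ge2 .
\]
It follows that $\Pr[|\widetilde\theta-\theta_\mu|\ge\gamma]\le4\pi/(M\gamma)$.
Indeed, this is trivial if $M\gamma\le4\pi$, and otherwise we take $j=\lceil M\gamma/\pi\rceil-1$.
The median of three independent runs has error at least $\gamma$ with probability at most $3(4\pi/(M\gamma))^2\le(22/(M\gamma))^2$.
Take $M=\lceil22n\rceil$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:qsvt}]
The case of constant $P$ is trivial.
Otherwise, $P(x^2)$ is a real even polynomial of degree $2\deg P$, bounded by $1$ on $[-1,1]$.
The operator $\Pi V|0\rangle\langle0|$ has right singular vector $|0\rangle$ with singular value $\sqrt\mu$.
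Singular value transformation by real polynomials \citep[Corollary~18 of the full version]{gslw} gives a circuit $W$ with one extra qubit such that
\[
 \langle+|\langle0|\,W\,|+\rangle|0\rangle=P(\mu).
\]
The circuit uses $V$ and $V^\dagger$ a total of $2\deg P$ times.
The extra qubit controls only the signs of the phase rotations between these uses.
The test applies $W$ to $|+\rangle|0\rangle$ and accepts if a measurement finds the same state.
\end{proof}

\section{The Examples in Table~\ref{tab:rates}}\label{app:table}

\begin{proposition}\label{prop:table}
For $0<\beta\le1$, integers $m\ge1$ and all $\tau>0$,
\[
 \Phi_{[0,\beta]}(\tau)\asymp\sqrt\beta\log(1+\sqrt\beta\,\tau),\qquad
 \Phi_{\{0,1/m,\dots,1\}}(\tau)\asymp\min\{m,\log(1+\tau)\}.
\]
For large $\tau$ and $L=\log\tau$, the closures of $\{2^{-j}\}$, $\{1/j\}$, $\{1-2^{-j}\}$ and $\{1-1/j\}$ have $\Phi_S(\tau)$ of order $1$, $\sqrt L$, $\sqrt L$ and $L/\log L$, respectively.
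\end{proposition}

\begin{proof}
\textbf{The interval $[0,\beta]$.}
Every pair has $w\le\sqrt\beta$, $\Delta\le\beta$ and $\chi_k(S_{a,b})\le2^{-k}$.
The pair $(0,\beta/2)$ has $w=\sqrt{\beta/2}$ and $S_{a,b}=[0,1]$, so $\chi_k(S_{a,b})\ge6^{-k}$ by Lemma~\ref{lem:cheb}(ii).
It remains to note that $\min_{k\ge0}\{k+yc^{-k}\}\asymp\log(1+y)$ for $c\in\{2,6\}$ and all $y>0$.

\textbf{The grid.}
A window contains at most $m$ grid points, so $\Phi_S\le m$.
Also $\Phi_S\le\Phi_{[0,1]}\lesssim\log(1+\tau)$.
The pair $(0,1)$ gives $\Phi_S(\tau)\ge\min\{1,\tau\}$, which suffices unless $m\ge2$ and $L\ge8$.
In that case take $a=0$, $b=\lceil m/2\rceil/m$ and $k=\min\{\lfloor m/2\rfloor,\lfloor L/8\rfloor\}$.
The window contains $\lfloor m/2\rfloor+1$ consecutive grid points, and among them are $k+1$ points at mutual distances at least $1/(6k)$.
Hence $\chi_k(S_{a,b})\ge36^{-k}\ge\tau^{-1/2}$, and~\eqref{eq:lowsimple} gives $\Phi_S(\tau)\ge k/2$.

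\textbf{The set $\{2^{-j}\}$.}
Since $I_{a,b}\subseteq[b,2b]$, each window contains at most two points of $S$.
Apply Theorem~\ref{thm:range}(i).

\textbf{The set $\{1/j\}$.}
For $b=1/n$, the window contains at most $n$ points and $w\le n^{-1/2}$.
By~\eqref{eq:up}, $\varphi(a,b)\lesssim1+n^{-1/2}\min\{n,L\}\lesssim\sqrt L$.
Conversely, take $a=0$ and $b=1/(2k)$ with $k=\lfloor L/5\rfloor$.
The points $1/j$ with $k\le j\le2k$ give $k+1$ points of $S_{a,b}$ at mutual distances at least $1/(2k)$.
Thus $\chi_k(S_{a,b})\ge12^{-k}\ge\tau^{-1/2}$, and~\eqref{eq:low} gives $\varphi(a,b)\ge\min\{\sqrt{k/2},\sqrt\tau/(2k)\}\gtrsim\sqrt L$.

\textbf{The set $\{1-2^{-j}\}$.}
Placing zeros at the first $k$ points gives $\chi_k(S)\le2^{-k(k-1)/2}$, so $\kappa_S(\tau)\lesssim\sqrt L$.
Since $n_S(h)\le1+\log_2(1/h)$, Lemma~\ref{lem:atone} gives the upper bound.
The set $S_{0,1/2}$ contains $k+1$ points at mutual distances at least $2^{-k}$.
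Hence $\chi_k(S_{0,1/2})\ge e^{-O(k^2)}$, and~\eqref{eq:lowsimple} gives the lower bound.

\textbf{The set $\{1-1/j\}$.}
Placing zeros at the first $k$ points gives $\chi_k(S)\le1/k!$, so $\kappa_S(\tau)\lesssim L/\log L$.
Since $n_S(h)\le1/h$, the second term in Lemma~\ref{lem:atone} is at most $\sqrt L$.
The set $S_{0,1/2}$ contains $k+1$ points at mutual distances at least $(k+2)^{-2}$.
Hence $\chi_k(S_{0,1/2})\ge e^{-O(k\log(k+1))}$, and~\eqref{eq:lowsimple} gives the lower bound.
\end{proof}

\end{document}
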